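\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[margin=3cm]{geometry}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\SURE}{SURE}
\DeclareMathOperator{\Exc}{Excess}
\DeclareMathOperator{\Reg}{Regret}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Overfitting One Tuning Parameter:\\ Worst-Case Asymptotic Risk of the Leave-One-Out Lasso under Heteroskedasticity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With $p$ fixed and coefficients local to zero, the Lasso tuned by leave-one-out cross-validation behaves in large samples like the Lasso tuned by Stein's unbiased risk estimate (SURE) in a normal means model with covariance $\Sigma$. We determine how large the risk of this limit can be, over all invertible designs, all means, and all finite tuning grids containing zero.

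Suppose that, as $p\to\infty$, the largest eigenvalue of $\Sigma$ is a vanishing share of the trace, while the top $c\sqrt p$ eigenvalues have limiting share $\rho$ for every $c>0$. Then the worst-case risk is $1+2\rho+o(1)$ times the risk of least squares. The factor is $2$ for eigenvalues $1/j$, and it can be $3$. For any sequence of covariances with $p\to\infty$, tuning matches the best fixed penalty uniformly up to $o(\tr\Sigma)$ if and only if the share of the top $\sqrt p$ eigenvalues vanishes. The lower bounds use ill-conditioned designs and very fine grids.
\end{abstract}

\section{Introduction}

\paragraph{Background}
A Lasso has a single tuning parameter, and setting it to zero gives back the unpenalized estimator. One might therefore expect cross-validation (CV) to be safe. When there are many coefficients and no single direction dominates the noise, choosing one number from the data should cost little.

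\citet{AKW}, henceforth AKW, provide a framework in which this expectation can be tested. For a fixed dimension $p$ and coefficients of order $1/\sqrt n$, they show that the loss of a Lasso or Ridge estimator tuned by leave-one-out CV converges to the loss of its SURE-tuned counterpart in the model $y\sim N(\theta_0,\Sigma)$. The Hessian of the loss is normalized to $I$, and $\Sigma$ is the variance of the score. Under heteroskedasticity or misspecification, $\Sigma$ need not be a multiple of $I$.

\paragraph{Risk functions}
AKW read their limiting risk function as a uniform performance guarantee, and suggest that the James--Stein improvement extends to estimators tuned by CV. They also expect randomness in the tuning parameter to become negligible in many high-dimensional regimes. In their simulations $\Sigma=I$, and tuning always improves on the unpenalized estimator. We ask what guarantee the limiting risk function provides for the Lasso with a general $\Sigma$.

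\paragraph{Main result}
The answer depends on the $\sqrt p$ largest eigenvalues of $\Sigma$. In the worst case, the tuned Lasso incurs their variance three times, and the remaining variance once. Precisely, if no single eigenvalue is a non-vanishing share of the trace, and the top $c\sqrt p$ have limiting share $\rho$ for every $c>0$, then
\[
\sup\;\frac{\text{limiting risk of the tuned Lasso}}{\text{limiting risk of least squares}}\;\longrightarrow\;1+2\rho\qquad(p\to\infty).
\]
The supremum is over invertible designs, means, and finite grids containing zero (Theorem~\ref{thm:exact}). For every $\Sigma$ of large enough dimension, we also find the worst-case regret up to a logarithmic factor (Theorem~\ref{thm:order}). This gives a necessary and sufficient condition for tuning to be uniformly harmless. When $\rho=1$, there are problems in which the best fixed penalty removes almost all of the risk, and so does a hold-out rule, while leave-one-out CV asymptotically removes none of it (Theorem~\ref{thm:holdout}).

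\paragraph{Key steps}
First, we construct a Lasso whose fit, in each of $k$ coordinates, is a fine staircase close to the identity. As the penalty varies, the staircases move at very different speeds. At some penalty nearly all coordinates lie on a flat step. SURE then charges nothing for their variance, and accepts a large bias in return. The staircases have exponentially many steps, but only $O(k^2)$ Lasso coefficients are needed to produce them.

Second, we show that no design does much more damage. A Lasso has at most $3^p$ sign patterns, and this limits the number of directions in which two nearly equal fits can have different Jacobians. A chaining argument turns this into a bound that does not depend on the grid.

The results have limits. The sample size goes to infinity before $p$ does. The unfavorable designs are very ill-conditioned, and their grids have up to $e^{O(\sqrt p)}$ points. They rule out uniform guarantees, and do not describe typical designs.

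\paragraph{Literature}
SURE is due to \citet{Stein}; its form for the Lasso is given by \citet{ZHT} and \citet{TT}. Optimality results for SURE tuning cover ordered linear smoothers \citep{Kneip}, soft thresholding \citep{DJ}, heteroskedastic linear shrinkage \citep{XKB}, and the Lasso with Gaussian design \citep{MM}. \citet{Barnhard} allows general $\Sigma$ and nonlinear estimators, under smoothness conditions. \citet{TR} bound regret by excess optimism, which is the starting point of our upper bound; see also \citet{CAD}.

The closest lower bound that we know is that of \citet{BZ}. For isotropic noise, they prove an oracle inequality for selection among finitely many Lipschitz estimators. They use a rapidly oscillating estimator to show that its dependence on dimension is sharp. That estimator is not a Lasso, and the regret it causes is a vanishing fraction of the least squares risk. \citet{MY} construct Lasso paths with exponentially many segments for a specially chosen response. We need a long path for most realizations of the noise, with control of its Jacobian.

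We borrow several tools. The folding device in Lemma~\ref{lem:fold} goes back to \citet{BN}; see \citet{Yarotsky} and \citet{BHH} for the parabola. The change of variables in Appendix~\ref{app:upper} is modeled on Gaussian Steiner formulas \citep{MT}. The Gaussian form of hold-out is the one used by \citet{OLT}.

\paragraph{Roadmap}
Section~\ref{sec:setup} defines the problem. Section~\ref{sec:main} states the theorems, outlines their proofs, and lists the lemmas. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app:lower} proves the lower bounds, Appendices~\ref{app:path} and~\ref{app:upper} prove the upper bound, and Appendix~\ref{app:theorems} deduces the theorems.

\section{Setup}\label{sec:setup}

We observe $y=\theta_0+\eps\in\R^p$, where $\eps\sim N(0,\Sigma)$ and $\Sigma$ has eigenvalues $\sigma_1\ge\dots\ge\sigma_p>0$. Write
\[
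T=\tr\Sigma,\qquad F_k=\sum_{j\le\min(k,p)}\sigma_j,\qquad F=F_{\lceil\sqrt p\rceil}.
\]
The letter $C$ denotes absolute constants, which may change from line to line.

\subsection{Definitions}

\begin{definition}[Lasso problems]
A problem is a triple $(A,\theta_0,\Lambda)$, where $A$ is an invertible $p\times p$ matrix and $\Lambda\subset[0,\infty)$ is a finite set containing $0$. With $\pi(\theta)=\|A^{-1}\theta\|_1$, define
\begin{align*}
f_\lambda(y)&=\argmin_\theta\ \tfrac12\|\theta-y\|^2+\lambda\pi(\theta),&&\text{Estimator}\\
r_\lambda(y)&=y-f_\lambda(y).&&\text{Residual}
\end{align*}
\end{definition}

We recall some standard facts \citep{TT,MY}. Let $\eta\in\{-1,0,1\}^p$ be the sign vector of $A^{-1}f_\lambda(y)$, and $J$ its support. The first order conditions give
\begin{equation}\label{eq:cell}
r_\lambda(y)=Q_\eta y+\lambda v_\eta,\qquad Q_\eta v_\eta=0,
\end{equation}
where $Q_\eta$ is the orthogonal projection onto the orthogonal complement of the columns of $A_J$, and $v_\eta=A_J(A_J'A_J)^{-1}\eta_J$. The set of $(y,\lambda)$ with a given $\eta$ is convex, and $r_\lambda(y)$ is continuous in $(y,\lambda)$. Both $f_\lambda$ and $r_\lambda$ are monotone, $1$-Lipschitz maps.

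We write $Q_\lambda=Q_\eta$ for $\lambda>0$, and $Q_0=0$. For $\lambda=0$, \eqref{eq:cell} is understood with any $\eta$ of full support. The matrix $Q_\lambda$ is the Jacobian of $r_\lambda$ almost everywhere. A difference of orthogonal projections has norm at most $1$, so $r_b-r_a$ is also $1$-Lipschitz.

\begin{definition}[Tuning and risk]
Let $\lambda^*$ be the smallest minimizer over $\Lambda$ of
\[
\SURE(\lambda)=T+\|r_\lambda\|^2-2\tr(\Sigma Q_\lambda),
\]
and define
\begin{align*}
R_\lambda&=E\|f_\lambda(y)-\theta_0\|^2,&&\text{Risk of a fixed penalty}\\
R^*&=E\|f_{\lambda^*}(y)-\theta_0\|^2,&&\text{Risk after tuning}\\
\Exc(\Sigma)&=\sup\,(R^*-T),&&\text{Worst case against least squares}\\
\Reg(\Sigma)&=\sup\,\big(R^*-\min_{\lambda\in\Lambda}R_\lambda\big).&&\text{Worst case against the oracle}
\end{align*}
Both suprema are over all problems $(A,\theta_0,\Lambda)$.
\end{definition}

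We omit the factor $\frac12$ that AKW include in loss and SURE. Stein's identity gives $E[\SURE(\lambda)]=R_\lambda$. Since $R_0=T$, and $\Lambda=\{0\}$ is allowed, $0\le\Exc\le\Reg$. The class of problems is invariant under rotations, so we take $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_p)$.

\subsection{Assumptions}

Theorem~\ref{thm:order} places no condition on the eigenvalues. For the exact limit we consider sequences in which no single eigenvalue matters, and in which the eigenvalues with index of order $\sqrt p$ carry no mass.

\begin{assumption}[Spectrum]\label{as:spectrum}
As $p\to\infty$, $\sigma_1/T\to0$, and there is a $\rho\in[0,1]$ such that $F_{\lceil c\sqrt p\rceil}/T\to\rho$ for every $c>0$.
\end{assumption}

\section{Main results and intermediate lemmas}\label{sec:main}

\begin{theorem}\label{thm:exact}
Under Assumption~\ref{as:spectrum}, both $\Exc(\Sigma)/T$ and $\Reg(\Sigma)/T$ converge to $2\rho$. In particular,
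\[
\sup_{A,\theta_0,\Lambda}R^*/T\longrightarrow1+2\rho.
\]
\end{theorem}

\begin{theorem}\label{thm:order}
There are absolute constants $c,C,p_0>0$ such that, for all $p\ge p_0$ and all positive definite $\Sigma$,
\[
c\left(F+\sqrt{\sigma_1T}\right)\le\Exc(\Sigma)\le\Reg(\Sigma)\le C\left(F\log\frac{eT}{F}+\sqrt{\sigma_1T}\right).
\]
\end{theorem}

Since $\sigma_1\le F$, we obtain an exact criterion.

\begin{corollary}\label{cor:iff}
For any sequence of covariances with $p\to\infty$, the following are equivalent: $\Reg(\Sigma)=o(T)$; $\Exc(\Sigma)=o(T)$; $F=o(T)$.
\end{corollary}

These failures can be avoided by another tuning rule. Let $\beta=(\sigma_1/T)^{1/4}$, draw $w\sim N(0,\Sigma)$ independently of $y$, and put $y_1=y+\beta w$ and $y_2=y-w/\beta$. These two vectors are independent, and play the roles of a training sample and a validation sample. The \emph{hold-out rule} chooses $\hat\lambda\in\Lambda$ to minimize $\|y_2-f_\lambda(y_1)\|^2$, and reports $f_{\hat\lambda}(y)$.

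\begin{theorem}\label{thm:holdout}
\begin{enumerate}
\item Under Assumption~\ref{as:spectrum} with $\rho=1$, there are problems with $\min_\lambda R_\lambda=o(T)$ and $R^*\ge(1-o(1))T$.
\item For every $\Sigma$ and every problem, the hold-out rule has risk at most $\min_\lambda R_\lambda+C(\sigma_1/T)^{1/4}\,T$.
\end{enumerate}
\end{theorem}

\subsection{Outline of proof}

\paragraph{Staircases}
Penalize a scalar $x$ by the piecewise linear interpolant of $\alpha x^2/2$ on a fine mesh, with $\alpha$ small. The fit is close to the observation, but it is locally constant on a fraction of about $\alpha$ of the line. Do this in the $k$ noisiest coordinates, with geometrically decreasing meshes. A small change in $\lambda$ puts the first coordinate on a flat step. A much smaller change does the same for the second without disturbing the first, and so on. At the resulting penalty, SURE has fallen by almost $2F_k$, while the fit has barely moved.

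\paragraph{Bias}
In one further coordinate, let every positive penalty in the grid produce a squared bias just below $2F_k$. SURE still prefers the penalty found above to $\lambda=0$, and the loss rises by almost $2F_k$. Each staircase has $e^{O(k)}$ steps and can be encoded with $O(k)$ auxiliary variables. This allows $k$ of order $\sqrt p$.

\paragraph{Upper bound}
Regret is at most twice the expectation of $\tr(\Sigma Q_\lambda)-\eps\cdot r_\lambda$ at $\lambda^*$. The top $k$ coordinates contribute at most $F_k+O(\sqrt{\sigma_1T})$ to this expectation. For the other coordinates, we approximate $r_{\lambda^*}$ to relative accuracy $e^{-L}$, for $L$ up to about $\sqrt p$. At accuracy $e^{-L}$ there are effectively $e^{O(L)}$ candidates, and the Jacobian can change in only $O(p/L)$ directions. Each scale therefore costs about $\sqrt{L\cdot p/L}=\sqrt p$ times the largest remaining eigenvalue.

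\subsection{Intermediate lemmas}

\begin{lemma}[Folding]\label{lem:fold}
Let $\psi_N(x)=\sum_{i\in\mathbb Z,\,|i|<2^N}|x-i|$. There is a function $\Phi_N(x,u)$ of $x\in\R$ and $u\in\R^N$ with $\min_u\Phi_N(x,u)=\psi_N(x)$, which is the sum of an affine function and $2N+1$ absolute values of affine functions. Moreover, $\Phi_N\to\infty$ as $\|u\|\to\infty$, uniformly for bounded $x$.
\end{lemma}

\begin{lemma}[Embedding in a Lasso]\label{lem:embed}
Partition the coordinates into blocks $\mathcal X,\mathcal U,\mathcal S$. Let $\Phi(x,u)$, for $x\in\R^{\mathcal X}$ and $u\in\R^{\mathcal U}$, be the sum of an affine function and at most $|\mathcal S|$ absolute values of affine functions. Suppose that $\Phi\to\infty$ as $\|u\|\to\infty$, uniformly for bounded $x$. Put $\phi(x)=\min_u\Phi(x,u)$ and
\[
x_\lambda=\argmin_x\ \tfrac12\|x-\eps_{\mathcal X}\|^2+\lambda\phi(x),\qquad
r^\circ_\lambda(\eps)=(\eps_{\mathcal X}-x_\lambda,\ \eps_{\mathcal U},\ 0).
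\]
There are pairs $(A,\theta_0)$, indexed by $\tau>0$, such that for every $\lambda>0$, as $\tau\to0$,
\[
r_\lambda(\theta_0+\eps)\to r^\circ_\lambda(\eps)\ \text{ for every }\eps,\qquad Q_\lambda\to\nabla r^\circ_\lambda(\eps)\ \text{ in probability.}
\]
\end{lemma}

\begin{lemma}[Overfitting $k$ coordinates]\label{lem:lower}
Let $0<\gamma\le1/10$, $k\ge1$, and $p\ge Ck^2\log(1/\gamma)$. Then
\[
\Exc(\Sigma)\ge(2q-15\gamma)F_k,\qquad q=\max\left\{\frac1{60},\ 1-\frac{2\sigma_1T}{\gamma^2F_k^2}\right\}.
\]
\end{lemma}

\begin{lemma}[One noisy direction]\label{lem:one}
There are absolute constants $c,C_0>0$ such that $\sqrt{\sigma_1T}\ge C_0F$ implies $\Exc(\Sigma)\ge c\sqrt{\sigma_1T}$.
\end{lemma}

\begin{lemma}[Ordered paths]\label{lem:path}
\begin{enumerate}
\item For $a\le b$, $\|r_b-r_a\|^2\le\|r_b\|^2-\|r_a\|^2$.
\item Let $\ell$ be $\frac12$-strongly convex with a $1$-Lipschitz gradient. Let $x_\lambda$ minimize $\ell+\lambda\pi$, and put $\tilde r_\lambda=-\nabla\ell(x_\lambda)$. For $0\le\lambda_0\le\dots\le\lambda_m$,
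\begin{equation}\label{eq:path}
\sum_{i=1}^m\|\tilde r_{\lambda_i}-\tilde r_{\lambda_{i-1}}\|^2\le2\|\tilde r_{\lambda_m}\|^2.
\end{equation}
\item Let $\nu$ be centered Gaussian with covariance at most $vI$, and independent of a square integrable random vector $y^\circ$. For any $\Lambda$-valued random variable $\hat\lambda$,
\[
E[\nu\cdot r_{\hat\lambda}(y^\circ)]\le\big(2v\,E\|r_{\hat\lambda}(y^\circ)\|^2\big)^{1/2}.
\]
\end{enumerate}
\end{lemma}

\begin{lemma}[No other coordinates can be overfitted]\label{lem:upper}
Let $\sqrt p\le k\le p$ and $s=\sqrt p\,F_k/k$. Then
\[
\Reg(\Sigma)\le2F_k+8\sqrt{\sigma_1T}+Cs\log(eT/s).
\]
\end{lemma}

\section{Examples}\label{sec:examples}

\paragraph{Linear regression}
Every problem above is the limit of a regression. Draw $j$ uniformly from $\{1,\dots,p\}$, and set
\[
W=\sqrt{p/2}\,e_j,\qquad U=\pm\sqrt{\sigma_j/2},\qquad Y=W\cdot\theta_0/\sqrt n+U,
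\]
with an independent symmetric sign. Given $n$ independent copies, minimize $\sum_i(Y_i-W_i\cdot\theta/\sqrt n)^2+\lambda\pi(\theta)$. This is an ordinary Lasso regression on $A'W$. Let $\hat\theta_n^*$ be the estimate when $\lambda\in\Lambda$ is chosen by leave-one-out CV.

The Hessian is $2E[WW']=I$, and the score variance is $4E[WW'U^2]=\Sigma$. All variables are bounded, so Appendix~A of AKW verifies their assumptions. The excess prediction error, multiplied by $n$, is $\frac12\|\hat\theta_n^*-\theta_0\|^2$. Theorem~1 of AKW states that it converges in distribution to $\frac12\|f_{\lambda^*}(y)-\theta_0\|^2$. Hence
\[
\lim_{M\to\infty}\lim_{n\to\infty}E\min\big(\|\hat\theta_n^*-\theta_0\|^2,M\big)=R^*.
\]
This is our only use of their theorem.

\paragraph{Spectra}
Table~\ref{tab:spectra} applies Theorem~\ref{thm:exact} to three families of covariances.

\begin{table}[ht]
\centering\small
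\caption{Worst-case risk relative to least squares, as $p\to\infty$.}\label{tab:spectra}
\begin{tabular}{lcc}
\toprule
Eigenvalues&$\rho$&$\lim\,\sup_{A,\theta_0,\Lambda} R^*/T$\\
\midrule
$\sigma_j=j^{-a}$, $0\le a<1$&$0$&$1$\\
$\sigma_j=1/j$&$1/2$&$2$\\
$d$ equal to $\kappa$, the rest $1$; $1\ll d\ll\sqrt p$, $d\kappa\gg p$&$1$&$3$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{A threshold for heteroskedasticity}
In the regression, $\kappa=\sigma_1/\sigma_p$ is the ratio of the largest to the smallest error variance. If $\kappa=o(\sqrt p)$, then $F/T\le\kappa\lceil\sqrt p\rceil/p\to0$, and regret is $o(T)$ uniformly. For any sequence with $\kappa/\sqrt p\to\infty$, one can choose $d$ as in the last row of the table, and the worst-case ratio tends to $3$. No larger limit is possible when $\sigma_1=o(T)$, by Lemma~\ref{lem:upper} with $k=p$.

\section{Conclusion}\label{sec:conclusion}

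For the Lasso, the limit theorem of AKW can be strengthened to a guarantee of regret $o(T)$, uniform over designs, means and grids containing zero, exactly when the top $\sqrt p$ eigenvalues of the score variance are a vanishing share of its trace. It is not enough that each eigenvalue is a vanishing share. The failure arises because the limit of leave-one-out CV evaluates a derivative at a single point. The hold-out rule perturbs the data by a non-vanishing amount, and needs only $\sigma_1=o(T)$.

We have not closed the logarithmic gap in Theorem~\ref{thm:order}. Nor have we found the limiting ratio when eigenvalues with index of order $\sqrt p$ carry mass, or when $\sigma_1$ is comparable to $T$.

\begin{thebibliography}{99}\small
\bibitem[Adler and Taylor(2007)]{AT} Adler, R. and Taylor, J. (2007). \emph{Random Fields and Geometry}. Springer.
\bibitem[Adusumilli et~al.(2026)]{AKW} Adusumilli, K., Kasy, M., and Wilson, A. (2026). From cross-validation to SURE: Asymptotic risk of tuned regularized estimators. arXiv:2603.20388.
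\bibitem[Barnhard(2026)]{Barnhard} Barnhard, H. (2026). Assumption-lean shrinkage and model averaging for spatial parameters. arXiv:2606.12324.
\bibitem[Beach et~al.(2022)]{BHH} Beach, B., Hildebrand, R., and Huchette, J. (2022). Compact mixed-integer programming formulations in quadratic optimization. \emph{J. Global Optim.}, 84.
\bibitem[Bellec and Zhang(2021)]{BZ} Bellec, P. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.}, 49.
\bibitem[Ben-Tal and Nemirovski(2001)]{BN} Ben-Tal, A. and Nemirovski, A. (2001). On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.}, 26.
\bibitem[Cauchois et~al.(2021)]{CAD} Cauchois, M., Ali, A., and Duchi, J. (2021). A comment and erratum on ``Excess optimism: How biased is the apparent error of an estimator tuned by SURE?'' arXiv:2112.14353.
\bibitem[Donoho and Johnstone(1995)]{DJ} Donoho, D. and Johnstone, I. (1995). Adapting to unknown smoothness via wavelet shrinkage. \emph{J. Amer. Statist. Assoc.}, 90.
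\bibitem[Kneip(1994)]{Kneip} Kneip, A. (1994). Ordered linear smoothers. \emph{Ann. Statist.}, 22.
\bibitem[Mairal and Yu(2012)]{MY} Mairal, J. and Yu, B. (2012). Complexity analysis of the Lasso regularization path. \emph{ICML}.
\bibitem[McCoy and Tropp(2014)]{MT} McCoy, M. and Tropp, J. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. \emph{Discrete Comput. Geom.}, 51.
\bibitem[Miolane and Montanari(2021)]{MM} Miolane, L. and Montanari, A. (2021). The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning. \emph{Ann. Statist.}, 49.
\bibitem[Oliveira et~al.(2024)]{OLT} Oliveira, N., Lei, J., and Tibshirani, R.~J. (2024). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. \emph{Electron. J. Stat.}, 18.
\bibitem[Stein(1981)]{Stein} Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9.
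\bibitem[Tibshirani and Rosset(2019)]{TR} Tibshirani, R.~J. and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? \emph{J. Amer. Statist. Assoc.}, 114.
\bibitem[Tibshirani and Taylor(2012)]{TT} Tibshirani, R.~J. and Taylor, J. (2012). Degrees of freedom in lasso problems. \emph{Ann. Statist.}, 40.
\bibitem[Xie et~al.(2012)]{XKB} Xie, X., Kou, S., and Brown, L. (2012). SURE estimates for a heteroscedastic hierarchical model. \emph{J. Amer. Statist. Assoc.}, 107.
\bibitem[Yarotsky(2017)]{Yarotsky} Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94.
\bibitem[Zou et~al.(2007)]{ZHT} Zou, H., Hastie, T., and Tibshirani, R. (2007). On the ``degrees of freedom'' of the lasso. \emph{Ann. Statist.}, 35.
\end{thebibliography}

\appendix

\section{Proofs: Lower bounds}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:fold} (Folding)}

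The function $\psi_N$ is even. Separating the terms with $i\ge1$ from those with $i\le0$ gives
\[
\psi_N(x)=\psi_{N-1}(|x|-2^{N-1})+2^N|x|+c_N
\]
for a constant $c_N$. For scalars $x,u$, let $G(x,u)=|u-x|+|u+x|-u$. Since $G(x,u)=2\max(|u|,|x|)-u$, we have $G(x,u)\ge|x|+\big|u-|x|\big|$, with equality at $u=|x|$. Set $\Phi_0(x)=|x|$ and
\[
\Phi_N(x,u_1,\dots,u_N)=\Phi_{N-1}(u_N-2^{N-1},u_1,\dots,u_{N-1})+2^NG(x,u_N)+c_N.
\]
Put $x_N=x$ and $x_{i-1}=u_i-2^{i-1}$. Because $\psi_{N-1}$ is $(2^N-1)$-Lipschitz, induction gives
\[
\Phi_N(x,u)\ge\psi_N(x)+\sum_{i=1}^N\big|u_i-|x_i|\big|,
\]
with equality when the sum vanishes. Bounds on $x$ and on the sum bound $u_N,u_{N-1},\dots,u_1$ in turn. All claims follow. \qed

\subsection{Proof of Lemma~\ref{lem:embed} (Embedding in a Lasso)}

\paragraph{The design}
Write $v=(x,u)$. Dropping a constant and adding zero terms if necessary,
\[
\Phi(v)=\sum_{i\in\mathcal S}|\ell_i(v)|+\sum_jw_jv_j
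\]
with $\ell_i$ affine. Parametrize $z\in\R^p$ as $z=(x,\tau u,s)$, and define
\[
\Pi_\tau(z)=\sum_{i\in\mathcal S}|\ell_i(v)+\tau s_i|+\sum_{j:\,w_j\ne0}|w_jv_j+1/\tau|+\sum_{j:\,w_j=0}\tau|v_j|.
\]
This is a sum of $p$ absolute values of affine functions of $z$, whose linear parts form an invertible triangular system. Thus $\Pi_\tau(z)=\|A^{-1}z+h\|_1$ for an invertible $A$ and a vector $h$. With $\theta_0=Ah$, we have $\Pi_\tau(z)=\pi(\theta_0+z)$.

\paragraph{Convergence of residuals}
Subtract $1/\tau$ from each term of the middle sum, which does not affect minimizers. Then $\Pi_\tau\ge\Phi(x,u)-\tau\|s\|_1$, and $\Pi_\tau\to\Phi(x,u)$ for fixed $(x,u,s)$. The Lasso objective is
\[
\tfrac12\|x-\eps_{\mathcal X}\|^2+\tfrac12\|\tau u-\eps_{\mathcal U}\|^2+\tfrac12\|s-\eps_{\mathcal S}\|^2+\lambda\Pi_\tau.
\]
Evaluate it at $x=x_\lambda$, $s=\eps_{\mathcal S}$, and a minimizer $u$ of $\Phi(x_\lambda,\cdot)$. This shows that the limit superior of its minimum is at most
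\[
\tfrac12\|x_\lambda-\eps_{\mathcal X}\|^2+\tfrac12\|\eps_{\mathcal U}\|^2+\lambda\phi(x_\lambda).
\]
The convex function $\phi$ has an affine minorant. The lower bound on $\Pi_\tau$ therefore shows that the minimizing $x$ and $s$ stay bounded, and then that $u$ does. Hence $\tau u\to0$. Every limit point $(x,s)$ satisfies
\[
\tfrac12\|x-\eps_{\mathcal X}\|^2+\lambda\phi(x)+\tfrac12\|s-\eps_{\mathcal S}\|^2\le\tfrac12\|x_\lambda-\eps_{\mathcal X}\|^2+\lambda\phi(x_\lambda),
\]
so $x=x_\lambda$ and $s=\eps_{\mathcal S}$. The residual $\eps-z$ converges to $r_\lambda^\circ(\eps)$.

\paragraph{Convergence of Jacobians}
Each line parallel to $e_j$ splits into at most $3^p$ intervals with constant sign vector. By \eqref{eq:cell},
\[
Q_\lambda e_j=\big(r_\lambda(y+\delta e_j)-r_\lambda(y)\big)/\delta
\]
outside an event of probability at most $3^p\delta/\sqrt{\sigma_j}$, whatever $\tau$ is. As $\tau\to0$, this quotient converges to the corresponding quotient for $r^\circ_\lambda$. As $\delta\to0$, the latter converges almost surely to $\partial_jr^\circ_\lambda$, because $r^\circ_\lambda$ is Lipschitz. \qed

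\subsection{Proof of Lemma~\ref{lem:lower} (Overfitting $k$ coordinates)}\label{app:construction}

\subsubsection*{Step 1 (Construction):}
Let
\[
\alpha=\gamma^2,\qquad m=\lceil\log_2(8/\alpha^3)\rceil,\qquad M=2^m,\qquad N=m(2k+1).
\]
Take $\mathcal X=\{1,\dots,k+1\}$, let $\mathcal U$ consist of $kN$ further coordinates, and let $\mathcal S$ contain the rest. If $p\ge10mk^2$, then $|\mathcal S|\ge k(2N+1)$. Put $T_{\mathcal U}=\sum_{j\in\mathcal U}\sigma_j$ and
\[
\delta_j=\sqrt{\sigma_j}\,M^{-k-j},\qquad b=\big(T_{\mathcal U}+2(1-\gamma)F_k\big)^{1/2}.
\]
By Lemma~\ref{lem:fold}, Lemma~\ref{lem:embed} applies to
\[
\phi(x)=\sum_{j\le k}\tfrac\alpha2\,\delta_j^2\,\psi_N(x_j/\delta_j)+b\,x_{k+1}.
\]

For $\lambda\in[1,1+\alpha M^{-k}]$, the variable $t=1/(1+\alpha\lambda)$ ranges over an interval $I_0$ of length between $\alpha^2M^{-k}/4$ and $\alpha^2M^{-k}$. Let $\Lambda_+$ correspond to values of $t$ spaced $\alpha^2M^{-2k}/4$ apart, starting at an endpoint of $I_0$. It has at most $4M^k+1$ points. Take $\Lambda=\{0\}\cup\Lambda_+$.

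In Steps 2 and 3 we work with the limiting residual $r^\circ_\lambda$, for $\lambda\in\Lambda_+$. Its Jacobian is diagonal, with entries in $[0,1]$. Coordinate $k+1$ of $r^\circ_\lambda$ equals $\lambda b$. The subgradients of $\psi_N$ at $x$ are bounded by $2|x|+1$, and $|x_{\lambda,j}|\le|\eps_j|$ for $j\le k$. Thus
\begin{equation}\label{eq:V}
\sum_{j\le k}(r^\circ_{\lambda,j})^2\le V:=4\alpha^2\sum_{j\le k}\big(|\eps_j|+\sqrt{\sigma_j}\big)^2,\qquad E[V]\le16\alpha^2F_k.
\end{equation}
Also $T_{\mathcal U}\le kN\sigma_k\le NF_k$, so $b^2\le(N+2)F_k\le M^kF_k/3$. It follows that
\begin{equation}\label{eq:b}
(\lambda^2-1)b^2\le\alpha F_k,\qquad 2\alpha M^{-k}b\,E|\eps_{k+1}|\le\alpha F_k.
\end{equation}

\subsubsection*{Step 2 (Aligning the flat steps):}
Let $z_j=\eps_j/\sqrt{\sigma_j}$. Call $j\le k$ \emph{good} if $\alpha\le|z_j|\le1/\alpha$. Let $B$ be the sum of $\sigma_j$ over the other $j\le k$, so that $E[B]\le2\alpha F_k$. We claim that some $\lambda\in\Lambda_+$ has $\partial_jr^\circ_{\lambda,j}=1$ for all good $j$ simultaneously.

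For an integer $|i|<2^N$, $\partial\psi_N(i)=[2i-1,2i+1]$. Therefore $x_{\lambda,j}=i\delta_j$ if and only if
\begin{equation}\label{eq:flat}
|tM^{k+j}z_j-i|\le(1-t)/2.
\end{equation}
Since $(1-t)/2>\alpha/4$, we have $\partial_jr^\circ_{\lambda,j}=1$ whenever the left side is at most $\alpha/4$.

We construct closed intervals $I_0\supset I_1\supset\dots\supset I_k$, with $I_j$ of length at least $\alpha^2M^{-k-j}/4$. If $j$ is not good, take $I_j=I_{j-1}$. If $j$ is good, the image of $I_{j-1}$ under $t\mapsto tM^{k+j}z_j$ has length at least $\alpha^3M/4\ge2$. It contains $[i-\alpha/4,i+\alpha/4]$ for some integer $i$, and $|i|\le M^{2k}/\alpha<2^N$. Let $I_j$ be the preimage of this interval, which has length at least $\alpha^2M^{-k-j}/2$. Finally, $I_k$ contains a grid point, which proves the claim.

\subsubsection*{Step 3 (SURE selects a positive penalty):}
Let $\SURE^\circ$ be SURE computed from $r^\circ_\lambda$, and put $\xi=\|\eps_{\mathcal U}\|^2-T_{\mathcal U}$. Then $\min_{\Lambda_+}\SURE^\circ-T=\xi+H$, where
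\[
H=\min_{\lambda\in\Lambda_+}\Big[\sum_{j\le k}\big((r^\circ_{\lambda,j})^2-2\sigma_j\partial_jr^\circ_{\lambda,j}\big)+\lambda^2b^2-T_{\mathcal U}\Big].
\]
The variables $H$, $\xi$ and $\eps_{k+1}$ are independent. By Step~2, \eqref{eq:V} and \eqref{eq:b},
\[
H\le V+2B+\alpha F_k-2\gamma F_k.
\]
Since $E[V+2B+\alpha F_k]\le6\alpha F_k$, Markov's inequality gives $P(H<-\gamma F_k)\ge1-6\gamma$.

Next, $P(\xi\le\gamma F_k)\ge q$. One of the two bounds is Chebyshev's inequality, since $E\xi^2\le2\sigma_1T$. For the other, a centered weighted sum of independent $\chi_1^2$ variables has $E\xi^4\le15(E\xi^2)^2$. By H\"older's inequality and Cauchy--Schwarz,
\[
(E\xi^2/15)^{1/2}\le E|\xi|=2E\max(-\xi,0)\le2\big(E\xi^2\cdot P(\xi<0)\big)^{1/2},
\]
so $P(\xi<0)\ge1/60$. The event $\mathcal E=\{\xi+H<0\}$ therefore has probability at least $(1-6\gamma)q$.

\subsubsection*{Step 4 (Loss):}
Write $\eps_{\le k}=(\eps_1,\dots,\eps_k)$. For every $\lambda\in\Lambda_+$,
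\[
\|\eps-r^\circ_\lambda\|^2-\|\eps\|^2\ge Z:=2(1-\gamma)F_k-\xi-2b\,\eps_{k+1}-D,
\]
where $D=2\|\eps_{\le k}\|\sqrt V+2\alpha M^{-k}b|\eps_{k+1}|$. By \eqref{eq:V} and \eqref{eq:b}, $E[D]\le9\alpha F_k$.

Now let $\tau\to0$ in Lemma~\ref{lem:embed}. Since $P(\xi+H=0)=0$, the indicator of $\{\lambda^*>0\}$ converges in probability to that of $\mathcal E$. Loss minus $\|\eps\|^2$ is bounded below by $-\|\eps\|^2$, so Fatou's lemma gives
\[
\liminf_{\tau\to0}\,(R^*-T)\ge E[Z\mathbf 1_{\mathcal E}].
\]
By independence, $E[\eps_{k+1}\mathbf 1_{\mathcal E}]=0$. Conditioning on $H$ shows that $E[\xi\mathbf 1_{\mathcal E}]\le0$. Hence
\[
E[Z\mathbf 1_{\mathcal E}]\ge\big(2(1-\gamma)(1-6\gamma)q-9\gamma^2\big)F_k\ge(2q-15\gamma)F_k.
\]
\qed

\subsection{Proof of Lemma~\ref{lem:one} (One noisy direction)}

Take $C_0$ large. Then $\sigma_1\le T/2$. Also $\sigma_p\le\sigma_1/2$, since otherwise $F\ge\sqrt p\,\sigma_1/2\ge\sqrt{\sigma_1T}/2$. Put
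\[
u=\frac{e_1+e_p}{\sqrt2},\quad w=\frac{e_1-e_p}{\sqrt2},\quad Q=I-uu',\quad T'=\tr(\Sigma Q)\ge T/2,\quad b=\sqrt{T'/2}.
\]
Let $\theta_\perp$ be the coordinates of $Q\theta$ in an orthonormal basis of $u^\perp$. Consider
\[
\pi(\theta)=b|u\cdot\theta|+K\|\theta_\perp\|_1,\qquad\theta_0=Ku+bw,\qquad\Lambda=\{0,1\}.
\]
For each $\eps$ and all large $K$, $r_1=bu+bw+Q\eps$ and $Q_1=Q$. Write $\xi=\|Q\eps\|^2-T'$, $G_1=-2b\,u\cdot\eps$ and $G_2=-2b\,w\cdot\eps$. Passing from $\lambda=0$ to $\lambda=1$ then changes SURE by $\xi-G_2$, and loss by $G_1-\xi$.

The Gaussian variables $G_1,G_2$ have common variance $S^2=T'(\sigma_1+\sigma_p)\ge\sigma_1T/2$, and correlation $(\sigma_1-\sigma_p)/(\sigma_1+\sigma_p)\ge1/3$. Letting $K\to\infty$ and using Fatou's lemma,
\[
\Exc(\Sigma)\ge E\big[(G_1-\xi)\mathbf 1(G_2>\xi)\big]\ge\frac{S}{3\sqrt{2\pi}}-S\,P(|G_2|\le|\xi|)^{1/2}-(E\xi^2)^{1/2}.
\]
All eigenvalues after the first $\lceil\sqrt p\rceil$ are at most $F/\sqrt p$. Thus $E\xi^2\le2\sum_j\sigma_j^2\le4F^2\le8S^2/C_0^2$. Comparing both $|G_2|$ and $|\xi|$ with $S/\sqrt{C_0}$ gives $P(|G_2|\le|\xi|)\le C_0^{-1/2}+8/C_0$. For large $C_0$, the right side of the display is at least $S/10$. \qed

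\section{Proof of Lemma~\ref{lem:path} (Ordered paths)}\label{app:path}

Let $a<b$. Adding the optimality inequalities for $x_a$ and $x_b$ shows that $\pi(x_b)\le\pi(x_a)$. Since $\tilde r_a\in a\,\partial\pi(x_a)$, we get $\tilde r_a\cdot(x_b-x_a)\le0$. A convex function with a $1$-Lipschitz gradient satisfies
\[
\ell(x_b)\ge\ell(x_a)+\nabla\ell(x_a)\cdot(x_b-x_a)+\tfrac12\|\nabla\ell(x_b)-\nabla\ell(x_a)\|^2.
\]
Thus $\|\tilde r_b-\tilde r_a\|^2\le2\ell(x_b)-2\ell(x_a)$. Item~1 is the case $\ell(x)=\frac12\|x-y\|^2$. Item~2 follows by summing, because strong convexity gives $\ell(x)-\min\ell\le\|\nabla\ell(x)\|^2$.

For item~3, condition on $y^\circ$ and put $u_\lambda=\|r_\lambda(y^\circ)\|^2$. Let $\mathbb B$ be a standard Brownian motion, and $t>0$. The Gaussian vectors
\[
\big(\nu\cdot r_\lambda(y^\circ)-tu_\lambda\big)_{\lambda\in\Lambda}\quad\text{and}\quad\big(\sqrt v\,\mathbb B(u_\lambda)-tu_\lambda\big)_{\lambda\in\Lambda}
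\]
have equal means. By item~1, the increments of the first have no larger variances. Under these two conditions, the Sudakov--Fernique inequality \citep[Theorem~2.2.3]{AT} bounds the expected maximum of the first vector by that of the second. The latter is at most $E\sup_{u\ge0}(\sqrt v\,\mathbb B(u)-tu)=v/(2t)$. Hence $E[\nu\cdot r_{\hat\lambda}(y^\circ)]\le v/(2t)+tE[u_{\hat\lambda}]$. Optimize over $t$. \qed

\section{Proof of Lemma~\ref{lem:upper}}\label{app:upper}

\subsubsection*{Step 0 (Removing the top $k$ coordinates):}
Since $\SURE(\lambda^*)\le\SURE(0)=T$,
\begin{equation}\label{eq:omega}
\|r_{\lambda^*}\|\le\omega:=\sqrt{2T}.
\end{equation}
By Lemma~\ref{lem:path}, the same bound holds for all $\lambda\le\lambda^*$. Since $E[\SURE(\lambda^*)]\le\min_\lambda R_\lambda$, subtracting SURE from loss gives
\[
R^*-\min_\lambda R_\lambda\le2E\big[\tr(\Sigma Q_{\lambda^*})-\eps\cdot r_{\lambda^*}\big].
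\]
Write $\eps=\eps_++\eps_-$ and $\Sigma=\Sigma_++\Sigma_-$, where the subscript $+$ refers to the first $k$ coordinates. Clearly $\tr(\Sigma_+Q_{\lambda^*})\le F_k$.

Monotonicity of $r_\lambda$ gives $-\eps_+\cdot r_\lambda(y)\le-\eps_+\cdot r_\lambda(y-\eps_+)$. The vector $y-\eps_+$ is independent of $\eps_+$, and $\|r_{\lambda^*}(y-\eps_+)\|\le\omega+\|\eps_+\|$. Item~3 of Lemma~\ref{lem:path} therefore gives $E[-\eps_+\cdot r_{\lambda^*}]\le4\sqrt{\sigma_1T}$. It remains to show that
\begin{equation}\label{eq:goal}
E[\Omega(\lambda^*)]\le Cs\log(eT/s),\qquad\Omega(\lambda):=\tr(\Sigma_-Q_\lambda)-\eps_-\cdot r_\lambda.
\end{equation}
Put $\sigma=F_k/k$, so that $s=\sigma\sqrt p$. We will use $\|\Sigma_-\|\le\sigma$ and $T/p\le\sigma\le T/\sqrt p$.

\subsubsection*{Step 1 (Close residuals have close Jacobians):}
Fix $L\ge1$. We claim that the following holds with probability at least $1-e^{-p}$. For all $a,b\in\Lambda$ with $\|r_b-r_a\|\le2\omega e^{-L}$, the matrix $(Q_b-Q_a)\Sigma_-^{1/2}$ has at most $8p/L+2$ singular values above $\kappa_L:=2\omega e^{-L/2}$.

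Fix sign vectors $\eta,\eta'$ for which $(Q_\eta-Q_{\eta'})\Sigma_-^{1/2}$ has more such singular values. Let $\Pi$ project onto the orthogonal complement of $v_\eta$ and $v_{\eta'}$. As $I-\Pi$ has rank at most $2$, the matrix $\Pi(Q_\eta-Q_{\eta'})\Sigma_-^{1/2}$ has at least $8p/L$ singular values above $\kappa_L$. If $\eta,\eta'$ occur at $b,a$ with $\|r_b-r_a\|\le2\omega e^{-L}$, then \eqref{eq:cell} gives
\[
\|\Pi(Q_\eta-Q_{\eta'})y\|\le2\omega e^{-L}.
\]
This event does not involve $a$ or $b$. Given $\eps_+$, the vector on the left has, in a suitable orthonormal basis, at least $8p/L$ independent Gaussian coordinates with standard deviation above $\kappa_L$. Each is at most $2\omega e^{-L}$ in absolute value with probability at most $e^{-L/2}$. The event thus has probability at most $e^{-4p}$. A union bound over at most $9^p\le e^{3p}$ pairs proves the claim.

\subsubsection*{Step 2 (Approximating $\lambda^*$):}
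Define the deterministic nondecreasing function
\[
\chi(\lambda)=4^{-p}\sum_\eta\min\big(\lambda^2\|v_\eta\|^2/\omega^2,\,1\big)\in[0,1).
\]
On a segment of the path with sign vector $\eta$, \eqref{eq:cell} gives $\|r_\lambda\|^2=\|Q_\eta y\|^2+\lambda^2\|v_\eta\|^2$, and the last term is at most $\omega^2$ if $\lambda\le\lambda^*$. Summing over segments and using Lemma~\ref{lem:path}, for $a\le\lambda^*$,
\begin{equation}\label{eq:clock}
\|r_{\lambda^*}-r_a\|^2\le\|r_{\lambda^*}\|^2-\|r_a\|^2\le4^p\omega^2\big(\chi(\lambda^*)-\chi(a)\big).
\end{equation}

For $0\le i\le10p$, partition $\Lambda$ according to the value of $\lfloor2^i\chi(\lambda)\rfloor$. Call the parts \emph{nodes} of depth $i$, and call the smallest element of a node its \emph{head}. The nodes form a tree in which each has at most two children. Nodes of equal depth are disjoint intervals of $\Lambda$, and the root has head $0$.

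For $\omega e^{-2\sqrt p}\le\delta\le\omega$, take the shallowest node containing $\lambda^*$ whose head $a$ satisfies $\|r_a-r_{\lambda^*}\|\le\delta$. Denote that head by $a_\delta=a_\delta(y)$. It exists by \eqref{eq:clock}, since $4^p2^{-10p}\le e^{-4\sqrt p}$. By \eqref{eq:omega}, $a_\omega=0$.

If $a=a_\delta\ne0$, its node has a parent, which contains a point $\lambda$ such that
\begin{equation}\label{eq:witness}
\|r_\lambda(y)-r_a(y)\|>\delta/2,\qquad\|r_\lambda(y)\|\le\omega,\qquad\|r_a(y)\|\le\omega.
\end{equation}
Indeed, the residuals at $\lambda^*$ and at the head of the parent are more than $\delta$ apart, so one of these two points will do.

Now consider any path $\tilde r$ satisfying \eqref{eq:path}. Call a node \emph{$d$-mobile} for $\tilde r$ if it contains two points at which the values of $\tilde r$ have norm at most $2\omega$ and are more than $d$ apart. By \eqref{eq:path}, each depth has at most $8\omega^2/d^2$ such nodes. Therefore
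\begin{equation}\label{eq:count}
\#\big(\{0\}\cup\{\text{heads of children of $d$-mobile nodes}\}\big)\le1+160\,p\,\omega^2/d^2.
\end{equation}

\subsubsection*{Step 3 (A map with few preimages):}
Fix $\omega e^{-2\sqrt p}\le\delta'\le\delta\le\omega$ and $0<t\le1/(8\sigma)$. Put $\Gamma=t\Sigma_-$, so that $\|\Gamma\|\le1/8$. For fixed $a,b$, the map
\[
\Psi_{a,b}(y)=y+\Gamma\big(r_b(y)-r_a(y)\big)
\]
differs from the identity by a $\frac18$-Lipschitz map. It is a bijection with an $\frac87$-Lipschitz inverse. We claim that under $\Psi(y)=\Psi_{a_\delta(y),a_{\delta'}(y)}(y)$, every point $y'$ has at most
\[
N=\big(1+2560\,p\,\omega^2/\delta'^2\big)^2
\]
preimages. A preimage $y$ is determined by $a=a_\delta(y)$ and $b=a_{\delta'}(y)$, so we count these.

\emph{Counting $a$.} Since $\|r_b(y)-r_a(y)\|\le2\delta$, we have $\|y-y'\|\le\delta/4$. If $a\ne0$, then \eqref{eq:witness} and the Lipschitz bounds show that its parent node is $\delta/4$-mobile for the path $\lambda\mapsto r_\lambda(y')$. This path depends only on $y'$, and satisfies \eqref{eq:path}. By \eqref{eq:count}, there are at most $\sqrt N$ values of $a$.

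\emph{Counting $b$, given $a$.} Let $y_\lambda=\Psi_{a,\lambda}^{-1}(y')$ and $\tilde r_\lambda=r_\lambda(y_\lambda)$. This path depends only on $y'$ and $a$. We first check that it satisfies \eqref{eq:path}.

For $\zeta\in\R^p$, let $Y(\zeta)$ be the unique solution of $Y-\Gamma r_a(Y)=y'-\Gamma\zeta$. The map $\zeta\mapsto\zeta-Y(\zeta)$ is Lipschitz and piecewise affine. Its Jacobians are of the form
\[
I+(I-\Gamma Q_\eta)^{-1}\Gamma=I+\Gamma^{1/2}\big(I-\Gamma^{1/2}Q_\eta\Gamma^{1/2}\big)^{-1}\Gamma^{1/2},
\]
which is symmetric with eigenvalues in $[1,2]$. The map is therefore the gradient of a $1$-strongly convex function $H$ with a $2$-Lipschitz gradient. With $H^*$ the convex conjugate, $\ell(x)=H^*(-x)$ satisfies the conditions of Lemma~\ref{lem:path}. Since $y_\lambda=Y(\tilde r_\lambda)$, the point $x_\lambda=f_\lambda(y_\lambda)$ equals $-\nabla H(\tilde r_\lambda)$. Equivalently, $\tilde r_\lambda=-\nabla\ell(x_\lambda)$. As $\tilde r_\lambda\in\lambda\,\partial\pi(x_\lambda)$, the point $x_\lambda$ minimizes $\ell+\lambda\pi$, and \eqref{eq:path} holds.

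Suppose $b\ne0$, and take $\lambda$ as in \eqref{eq:witness}, with $b,\delta'$ in place of $a,\delta$. Put $D=\|r_\lambda(y)-r_b(y)\|$, so that $\delta'/2<D\le2\omega$. We have $y_b=y$, and
\[
\|y_\lambda-y\|\le\tfrac87\,\|y'-\Psi_{a,\lambda}(y)\|\le D/7.
\]
Thus $\|\tilde r_\lambda-\tilde r_b\|\ge6D/7>\delta'/4$, and both $\tilde r_\lambda$ and $\tilde r_b$ have norm at most $2\omega$. The parent node is $\delta'/4$-mobile for $\tilde r$. By \eqref{eq:count}, there are at most $\sqrt N$ values of $b$. This proves the claim.

\subsubsection*{Step 4 (One link of the chain):}
With $a=a_\delta(y)$ and $b=a_{\delta'}(y)$, put $h=r_b-r_a$ and $\Delta=Q_b-Q_a$. Let $\varphi$ be the density of $y$. Changing variables separately on each set where $(a,b)$ is constant, Step~3 gives
\[
\int\varphi(\Psi(y))\det(I+\Gamma\Delta)\,dy\le N.
\]
Now $\varphi(y+\Gamma h)/\varphi(y)=\exp(-t\,\eps_-\cdot h-\frac12t^2h'\Sigma_-h)$. Applying $\log(1+x)\ge x-x^2$ to the eigenvalues of $t\Sigma_-^{1/2}\Delta\Sigma_-^{1/2}$, which lie in $[-\frac18,\frac18]$, gives
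\[
\log\det(I+\Gamma\Delta)\ge t\tr(\Sigma_-\Delta)-t^2\sigma\|\Delta\Sigma_-^{1/2}\|_{\mathrm F}^2.
\]
By Jensen's inequality, $tE[\Omega(b)-\Omega(a)]\le\log N+t^2W$, where
\[
W=\sigma\,E\big[\|\Delta\Sigma_-^{1/2}\|_{\mathrm F}^2+\|h\|^2\big].
\]
Optimizing over $0<t\le1/(8\sigma)$ yields
\begin{equation}\label{eq:link}
E[\Omega(b)-\Omega(a)]\le C\big(\sqrt{W\log N}+\sigma\log N\big),\qquad\log N\le C\log(ep\,\omega/\delta').
\end{equation}

\subsubsection*{Step 5 (Summing the links):}
Let $L_0=1+2\log p$, which is at most $2\sqrt p$, and let $L_i=2^iL_0$. Let $J$ be the first index with $L_J\ge\sqrt p$, so that $L_J\le2\sqrt p$. Write $a^i=a_\delta$ for $\delta=\omega e^{-L_i}$. We telescope $\Omega$ along $0,a^0,\dots,a^J,\lambda^*$, starting from $\Omega(0)=0$. We always have $\|\Delta\Sigma_-^{1/2}\|_{\mathrm F}^2\le T$ and $\tr(\Sigma_-\Delta)\le T$. Moreover, $T\le p\sigma$ implies
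\begin{equation}\label{eq:small}
Te^{-p}\le\sigma,\qquad p\kappa_L^2\le3\sigma\quad\text{for }L\ge L_0.
\end{equation}

\emph{First link.} For $\delta=\omega$ and $\delta'=\omega e^{-L_0}$, we have $W\le3\sigma T$ and $\log N\le CL_0$. The function $x/\log(ex)$ increases on $[1,\infty)$, and $1\le T/s\le\sqrt p$. Since $L_0\le4\log(e\sqrt p)$,
\[
\sigma TL_0=s^2\cdot\frac Ts\cdot\frac{L_0}{\sqrt p}\le4s^2\log(eT/s).
\]
Also $\sigma L_0\le2s$. By \eqref{eq:link}, this link contributes at most $Cs\log(eT/s)$.

\emph{Middle links.} For the link from $a^i$ to $a^{i+1}$, $\|h\|\le2\omega e^{-L_i}$ and $\log N\le CL_i$. Step~1 and \eqref{eq:small} give $W\le C\sigma\min(T,\sigma p/L_i)$. By \eqref{eq:link}, these links contribute at most
\[
Cs\sum_{i<J}\left[\min\left\{1,\Big(\frac Ts\cdot\frac{L_i}{\sqrt p}\Big)^{1/2}\right\}+\frac{L_i}{\sqrt p}\right]\le Cs\log(eT/s),
\]
because the ratios $L_i/\sqrt p$ are below $1$ and double at each step.

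\emph{Last link.} Put $\Delta=Q_{\lambda^*}-Q_{a^J}$ and $h=r_{\lambda^*}-r_{a^J}$. The term $\tr(\Sigma_-\Delta)$ is at most $\sqrt\sigma$ times the sum of the singular values of $\Delta\Sigma_-^{1/2}$. Step~1 and \eqref{eq:small} give
\[
E[\tr(\Sigma_-\Delta)]\le(8\sqrt p+2)\sigma+p\sqrt\sigma\,\kappa_{L_J}+Te^{-p}\le Cs.
\]
Finally, $E|\eps_-\cdot h|\le\sqrt T\,\omega e^{-L_0}\le\sigma$. Adding the contributions proves \eqref{eq:goal}. \qed

\section{Proofs of the theorems}\label{app:theorems}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
For the upper bound, fix $c\ge1$ and apply Lemma~\ref{lem:upper} with $k=\lceil c\sqrt p\rceil$. Then $s\le T/c$. Since $s\log(eT/s)$ increases on $(0,T]$,
\[
\limsup\Reg(\Sigma)/T\le2\rho+C\log(ec)/c.
\]
Let $c\to\infty$.

For the lower bound, we may assume $\rho>0$. Fix $\gamma$, and choose $c>0$ small enough that Lemma~\ref{lem:lower} applies with $k=\lceil c\sqrt p\rceil$ for all large $p$. Assumption~\ref{as:spectrum} gives $F_k/T\to\rho$ and $q\to1$. Thus $\liminf\Exc(\Sigma)/T\ge(2-15\gamma)\rho$. Let $\gamma\to0$.
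\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
The upper bound is Lemma~\ref{lem:upper} with $k=\lceil\sqrt p\rceil$, for which $s\le F$.

For the lower bound, take $\gamma=1/900$ and $k=\lfloor c_1\sqrt p\rfloor$ in Lemma~\ref{lem:lower}, where $c_1$ is a small absolute constant and $p_0$ ensures $k\ge1$. Then
\[
\Exc(\Sigma)\ge\frac{F_k}{60}\ge\frac{kF}{60\lceil\sqrt p\rceil}\ge cF.
\]
This suffices if $\sqrt{\sigma_1T}<C_0F$. Otherwise, apply Lemma~\ref{lem:one}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holdout}]
\emph{Item 1.} Fix $\gamma$, and take $k$ as in the lower bound for Theorem~\ref{thm:exact}, so that $F_k/T\to1$. Use the construction of Appendix~\ref{app:construction} with $b=0$, and add one large penalty $\bar\lambda$ to the grid.

By \eqref{eq:flat} with $i=0$, the first $k$ coordinates of $x_{\bar\lambda}$ vanish on the open set
\[
\mathcal Z=\{|\eps_j|<\alpha\bar\lambda\delta_j/2\text{ for all }j\le k\}.
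\]
Choose $\bar\lambda$ so large that $P(\mathcal Z)\ge1-\gamma$ and $E[\|\eps_{\le k}\|^2\mathbf 1_{\mathcal Z^c}]\le\gamma F_k$. The maps $\eps\mapsto f_{\bar\lambda}(\theta_0+\eps)-\theta_0$ are $1$-Lipschitz and converge pointwise as $\tau\to0$. Dominated convergence gives
\[
\lim_{\tau\to0}R_{\bar\lambda}\le\gamma F_k+T-F_k.
\]

On $\mathcal Z$, the alignment in Step~2 of that construction gives
\[
\SURE^\circ(\bar\lambda)-\min_{\Lambda_+}\SURE^\circ\ge\|\eps_{\le k}\|^2-V-2B.
\]
This is positive on $\mathcal G=\mathcal Z\cap\{V+2B<F_k/2<\|\eps_{\le k}\|^2\}$, so $P(\mathcal G,\ \lambda^*=\bar\lambda)\to0$ as $\tau\to0$. By the inequalities of Markov and Chebyshev,
\[
P(\mathcal G^c)\le\gamma+10\alpha+8\sigma_1/F_k.
\]
Every other grid point, including $0$, has limiting loss at least $\|\eps_{\le k}\|^2-2\|\eps_{\le k}\|\sqrt V$. By Fatou's lemma, \eqref{eq:V}, and $E\|\eps_{\le k}\|^4\le3F_k^2$,
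\[
\liminf_{\tau\to0}R^*\ge\Big(1-\sqrt{3P(\mathcal G^c)}-8\alpha\Big)F_k.
\]
The claim follows by letting $\gamma\to0$ slowly as $p\to\infty$, with $\tau$ small enough for each $p$.

\emph{Item 2.} The vector $\nu=y_2-\theta_0$ is independent of $y_1$, and its covariance is at most $2\sigma_1\beta^{-2}I=2\beta^2T\,I$. Up to a term free of $\lambda$, the hold-out criterion is
\[
\|f_\lambda(y_1)-\theta_0\|^2+2\nu\cdot r_\lambda(y_1).
\]
Put $\bar R=\min_\lambda R_\lambda\le T$ and $x=(E\|f_{\hat\lambda}(y_1)-\theta_0\|^2)^{1/2}$. Then $(E\|r_{\hat\lambda}(y_1)\|^2)^{1/2}\le x+\sqrt{2T}$. Also $\|f_\lambda(y_1)-f_\lambda(y)\|\le\beta\|w\|$ for every $\lambda$. Comparing $\hat\lambda$ with the best fixed penalty, and applying item~3 of Lemma~\ref{lem:path} to $-\nu$, we obtain
\[
x^2\le\big(\sqrt{\bar R}+\beta\sqrt T\big)^2+4\beta\sqrt T\,\big(x+\sqrt{2T}\big).
\]
As $\beta\le1$, this gives $x\le C\sqrt T$, and then $x^2\le\bar R+C\beta T$. The risk of $f_{\hat\lambda}(y)$ is at most $(x+\beta\sqrt T)^2\le\bar R+C\beta T$.
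\end{proof}

\end{document}
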